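# Which Discounts Can Replace the Cesàro Mean in Value Iteration?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cesàro value iteration converges for continuous deterministic systems with compact constraints that are strictly dissipative with respect to a minimal, reachable and locally controllable periodic orbit. We determine exactly which nonnegative discount functions, and which positive iteration factors, reproduce its limit on this class. Up to values that are never used, a discount function does so if and only if it is continuous, has bounded variation, runs from 1 to 0, and has a distributional derivative whose Fourier transform vanishes at infinity. Given the first three properties, one system decides: convergence for one system of the class whose costs along the optimal orbit are rational and not all equal implies convergence for all of them, whatever their period. For iteration factors, the criterion depends on the period. We also construct factors that work for all finite systems of the class but diverge for a scalar linear one, and we show that fewer discount functions work if minimality is dropped.

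## I. Introduction

The undiscounted value iteration (VI) can oscillate when the optimal operating behavior is periodic. Mair, Schwenkel, Müller and Allgöwer [1] resolve this by summing the stage cost in the sense of Cesàro. Their Cesàro value iteration (CVI) uses the factor $\frac{N-1}{N}$ in step $N$, as Bather [2] did for finite Markov decision processes. They prove convergence under the dissipativity and controllability assumptions of periodic economic model predictive control (EMPC) [3]. The Cesàro cost equals the linearly discounted cost of [4], and it has since been used for performance bounds and as a terminal cost [5].

There are two natural ways to vary this construction. First, stage $k$ of $N$ can be weighted by $\beta(k/N)$. By [1, Thms. 22 and 23], the limit is unchanged for the discount functions of [6]. These are non-increasing, Lipschitz and piecewise continuously differentiable, with $\beta(0)=1$, $\beta(1)=0$ and $\limsup_{\xi\to1}\beta'(\xi)<0$. Second, $\frac{N-1}{N}$ can be replaced by other factors $\alpha_N\to1$. Hordijk and Tijms [7] give sufficient conditions for finite state sets, and [1, Sec. VII] asks what happens for uncountable ones.

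We give necessary and sufficient conditions for both variations, on the class of systems considered in [1].

* Among continuous $\beta\ge0$ of bounded variation with $\beta(0)=1$ and $\beta(1)=0$, exactly those work for which $-d\beta$ is a *Rajchman measure*, that is, its Fourier transform vanishes at infinity. No other nonnegative function works, up to values that are never used (Theorem 10).
* If such a $\beta$ fails for one system, then it diverges for *every* system whose costs along the optimal orbit are rational and not all equal (Theorem 11). In particular, it works for all systems and all periods if and only if it sums the series $1-1+1-\cdots$.
* For positive factors, we find the exact condition for each period (Theorem 15). Here one period does not decide: every nonempty set of periods that is closed under taking divisors is the exact set on which some choice of factors works (Corollary 17).

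Two further results show that the choice of system class matters. Some factors work for all finite systems of the class and fail on an interval (Theorem 18). For finite systems without minimality, monotonicity of $\beta$ becomes necessary and the Fourier condition no longer suffices (Theorem 19 and Section VII).

The proofs use several known ideas. Rotated costs and the turnpike argument come from [1], [3], [6]. Two of our conditions on the weights resemble those of the Silverman–Toeplitz theorem, and the factors correspond to Nörlund means [8]. The variation condition in Section VI goes back to Lorentz [9]. Renault [10] used it for long-run average values, and he showed with a two-state cycle that uniformly small averaging weights do not suffice. See also [6, Ex. 1]. Recovering Fourier coefficients from Riemann sums by Möbius inversion is classical [11], [12]. We combine this idea with a theorem of Davenport [13] to pass from one period to all.

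*Outline:* Section II states the problem and Section III treats general weights. Discount functions are characterized in Section IV and factors in Section V. Section VI concerns finite systems, Section VII gives an example, and Section VIII concludes.

*Notation:* We write $\mathbb N=\{1,2,\dots\}$, $\mathbb I_{[a,b]}=[a,b]\cap\mathbb Z$, $t_+=\max\{t,0\}$ and $e(t)=e^{2\pi it}$. The set $R_p$ consists of all $\omega\ne1$ with $\omega^p=1$, and $\mu$ is the Möbius function. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. For a finite signed measure $\nu=\nu^+-\nu^-$, we put $|\nu|=\nu^++\nu^-$ and $\hat\nu(t)=\int e(t\xi)\,d\nu(\xi)$.

## II. Weighted Value Functions

We study the system $x_{k+1}=f(x_k,u_k)$ with $x_k\in\mathbb X\subset\mathbb R^n$, $u_k\in\mathbb U\subset\mathbb R^m$ and stage cost $\ell$. Let $\mathbb U^N(x)$ be the set of input sequences of length $N$ that keep $x_0=x,x_1,\dots,x_N$ in $\mathbb X$. The following assumptions are those of [1].

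**Assumption 1 (Continuity and compactness).** The set $\mathbb X\times\mathbb U$ is compact, $f$ and $\ell$ are continuous on it, and every state has a feasible input.

**Assumption 2 (Strict dissipativity).** There is a feasible $p$-periodic state-input trajectory $\Pi^\star(j)$, $j\in\mathbb Z$, with states $\pi_j$ and average cost $\ell^\star$. It is *minimal*, meaning that $\pi_0,\dots,\pi_{p-1}$ are distinct. With $\bar\ell=\ell-\ell^\star$, there are a continuous $\lambda:\mathbb X\to\mathbb R$ and $\alpha_{\tilde\ell}\in\mathcal K_\infty$ such that
$$\tilde\ell(x,u):=\bar\ell(x,u)+\lambda(x)-\lambda(f(x,u))\ge\alpha_{\tilde\ell}(\|(x,u)\|_{\Pi^\star})$$
for all feasible pairs. Here $\|\cdot\|_{\Pi^\star}$ is the distance to the orbit.

**Assumption 3 (Local controllability and reachability).** There are $\kappa>0$, $M',M''\in\mathbb N$ and $\rho\in\mathcal K_\infty$ with two properties.

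1. If $x,y\in\mathbb X$ lie within $r\le\kappa$ of the same $\pi_j$, then $x$ can be steered feasibly to $y$ in $M'$ steps with $\|(x_k,u_k)\|_{\Pi^\star}\le\rho(r)$.
2. Every state can be steered feasibly to within $\kappa$ of some $\pi_j$ in at most $M''$ steps.

Let $\mathcal S_p$ be the class of systems that satisfy Assumptions 1–3 with period $p$. For these systems, $\ell^\star$ is the optimal asymptotic average cost.

**Definition 4 (Consistent weights).** *Weights* are numbers $w_N(k)\ge0$, for $N\in\mathbb N$ and $k\ge0$, with $w_N(k)=0$ for $k\ge N$. They define
$$\bar J^w_N(x,u)=\sum_{k=0}^{N-1}w_N(k)\,\bar\ell(x_k,u_k),\qquad \bar V^w_N(x)=\min_{u\in\mathbb U^N(x)}\bar J^w_N(x,u).$$
If $w_N(k)=\beta(k/N)$ for $k<N$, we write $\bar V^\beta_N$. The choice $\beta(\xi)=1-\xi$ gives the CVI iterates, whose limit is denoted by $\bar V^{\rm ces}_\infty$. Weights are *consistent* on a class of systems if $\bar V^w_N(x)\to\bar V^{\rm ces}_\infty(x)$ for every system in the class and every state $x$.

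Continuity and monotonicity of $\beta$ do not ensure consistency.

**Example 5.** Consider a cycle of two states with costs $2$ and $-2$, which is the optimal orbit of [1, Ex. 2]. Its two values are
$$\pm2\sum_{k=0}^{N-1}(-1)^k\beta(k/N).$$
Let $\beta(\xi)=\nu([\xi,1])$, where $\nu$ is the middle-thirds Cantor measure. The alternating sum is then the total mass of the cells $[\frac kN,\frac{k+1}N]$ with $k$ even. For $N=3^n$, a cell carries mass only if the ternary digits of $k$ are 0 or 2, so the sum is 1. For $N=2\cdot3^n$, it is $\frac12$ by symmetry. Hence $\bar V^\beta_N$ diverges.

## III. Convergence of Weighted Value Functions

This section reduces consistency to conditions on
$$d_N(k)=w_N(k)-w_N(k+1),\qquad z_N(\omega)=\sum_k d_N(k)\omega^k .$$
Sums over $k$ run over $\mathbb I_{[0,N-1]}$ unless stated otherwise.

Fix a system in $\mathcal S_p$ and normalize $\lambda$ by $\sum_{j=0}^{p-1}\lambda(\pi_j)=0$. Summation by parts gives
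$$\bar J^w_N(x,u)=\sum_k w_N(k)\tilde\ell(x_k,u_k)-w_N(0)\lambda(x)+\sum_k d_N(k)\lambda(x_{k+1}).\tag{1}$$
Define the *spectrum* of the system by
$$\Omega=\Big\{\omega\in R_p:\ \sum_{j=0}^{p-1}\ell(\Pi^\star(j))\,\omega^{-j}\ne0\Big\}.$$
It is empty exactly when $\ell$ is constant along the orbit. The function $\tilde\ell$ is nonnegative and sums to zero over a period, so it vanishes on the orbit. Thus $\bar\ell(\Pi^\star(j))=\lambda(\pi_{j+1})-\lambda(\pi_j)$, and
$$\lambda(\pi_j)=\sum_{\omega\in\Omega}c_\omega\omega^j\quad\text{with all }c_\omega\neq0.\tag{2}$$

Let $\tilde V_K(x)$ be the minimum of $\sum_{k<K}\tilde\ell(x_k,u_k)$ over $\mathbb U^K(x)$. By Lemma 20 in the Appendix, $\tilde V_K$ increases uniformly to a bounded function $\tilde V_\infty$.

**Lemma 6 (Sufficient conditions).** Consider a system in $\mathcal S_p$, and let $N\to\infty$ along an infinite set $\mathcal N\subseteq\mathbb N$. Suppose that

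* (W1) $w_N(0)\to1$ and $\max_k|d_N(k)|\to0$;
* (W2) $B:=\sup_N\sum_k|d_N(k)|<\infty$;
* (W3) $\lim_{\delta\downarrow0}\limsup_N\sum_{k:\,w_N(k)<\delta}|d_N(k)|=0$;
* (W4) $\max_m\big|\sum_{k\ge m}d_N(k)\omega^k\big|\to0$ for every $\omega\in\Omega$.

Then $\bar V^w_N\to\tilde V_\infty-\lambda=\bar V^{\rm ces}_\infty$ uniformly on $\mathbb X$ along $\mathcal N$.

*Proof.* All $o(1)$ terms below are uniform in $x$. By (W1), $w_N(k)\to1$ for each fixed $k$. By (2) and (W4),
$$\max_{I,j}\Big|\sum_{k\in I}d_N(k)\lambda(\pi_{k+j})\Big|\to0,\tag{3}$$
where $I$ ranges over integer intervals.

Fix $\varepsilon\in(0,1]$, and take $K$ and the input from Lemma 20. This input follows the orbit from time $K$ on. Hence (1), (W1) and (3) give
$$\bar V^w_N(x)\le\tilde V_\infty(x)-\lambda(x)+\varepsilon+o(1).\tag{4}$$

For the lower bound, consider an optimal trajectory. By (1), (4) and (W2), it satisfies $\sum_kw_N(k)\tilde\ell(x_k,u_k)\le C$ for large $N$, with $C$ independent of $x$ and $N$.

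By continuity and minimality, there is $r>0$ with the following property. If $(x_k,u_k)$ is within $r$ of $\Pi^\star(j)$, then $|\lambda(x_{k+1})-\lambda(\pi_{j+1})|\le\varepsilon$, and $x_{k+1}$ is farther than $r$ from every orbit state other than $\pi_{j+1}$. Call $k$ *bad* if $\|(x_k,u_k)\|_{\Pi^\star}>r$. On an interval without bad indices, there is then a single $j$ with
$$|\lambda(x_{k+1})-\lambda(\pi_{k+j})|\le\varepsilon\quad\text{for all }k\text{ in the interval.}\tag{5}$$

Choose $\delta>0$ so that the upper limit in (W3) is at most $\varepsilon$. Among the maximal intervals on which $w_N\ge\delta/2$, keep those that contain an index with $w_N\ge\delta$. Each contributes at least $\delta/2$ to $\sum_k|d_N(k)|$, so there are at most $2B/\delta$ of them. Together they contain at most $2C/(\delta\alpha_{\tilde\ell}(r))$ bad indices. Deleting these leaves a number of intervals that is bounded independently of $x$ and $N$.

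We now estimate the last sum in (1). Indices outside the kept intervals have $w_N<\delta$ and contribute at most $\varepsilon\max|\lambda|+o(1)$ in absolute value. The deleted indices contribute $o(1)$ by (W1). The remaining intervals contribute at most $B\varepsilon+o(1)$ by (3) and (5).

The first sum in (1) is at least $\min_{k<K}w_N(k)\cdot\tilde V_K(x)\ge\tilde V_\infty(x)-\varepsilon-o(1)$. Therefore
$$\bar V^w_N(x)\ge\tilde V_\infty(x)-\lambda(x)-(1+B+\max|\lambda|)\varepsilon-o(1).$$
Together with (4), this proves uniform convergence to $\tilde V_\infty-\lambda$. The Cesàro weights have $d_N(k)=1/N$ for $k<N$ and satisfy (W1)–(W4), so this limit is $\bar V^{\rm ces}_\infty$. ∎

For necessity, we use systems whose value functions are explicit.

**Example 7.** Fix $p\in\mathbb N$ and $\phi\in\mathcal K_\infty$. For $(s,i)\in[-1,1]\times\mathbb I_{[0,p-1]}$ and $u\in[-1,1]$, let
$$f(s,i,u)=(u,\ i+1\bmod p),\qquad \ell(s,i,u)=\phi(|s|)+\phi(|u|)+u-s.$$
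With $\lambda(s,i)=s$, Assumption 2 holds for the orbit $s=u=0$. Assumption 3 holds with $\kappa=\frac12$, $M'=p$ and constant inputs. Thus the system belongs to $\mathcal S_p$, and $\bar V^{\rm ces}_\infty(s,i)=\phi(|s|)-s$. The inputs can be optimized separately, which yields
$$\bar V^w_N(s,i)=w_N(0)\big(\phi(|s|)-s\big)-G_N,$$
$$G_N=\sum_k\max_{r\in[0,1]}\Big(|d_N(k)|\,r-\big(w_N(k)+w_N(k+1)\big)\phi(r)\Big).\tag{6}$$

**Lemma 8 (Necessary conditions).**

(a) If $w_N(0)\to1$ and a system in $\mathcal S_p$ satisfies $\bar V^w_N(\pi_j)\to\bar V^{\rm ces}_\infty(\pi_j)$ for all $j$, then $z_N(\omega)\to0$ for all $\omega\in\Omega$.

(b) If the weights are consistent on $\mathcal S_p$, then (W1) and (W2) hold, and $z_N(\omega)\to0$ for all $\omega\in R_p$.

*Proof.* (a) We have $\bar V^{\rm ces}_\infty(\pi_j)=-\lambda(\pi_j)$. By (1) and (2), following the orbit from $\pi_j$ costs $-w_N(0)\lambda(\pi_j)+y_N(j)$, where
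$$y_N(j)=\sum_{\omega\in\Omega}c_\omega\omega^{j+1}z_N(\omega).$$
Hence $\liminf_Ny_N(j)\ge0$ for every $j$. Since $\sum_{j=0}^{p-1}y_N(j)=0$, each $y_N(j)$ tends to zero. Fourier inversion in $j$ gives the claim.

(b) Apply consistency to Example 7 at $s=0$ and $s=-1$. This gives $G_N\to0$ for every $\phi$, and $w_N(0)\to1$.

Suppose that (W2) fails. Choose horizons $N_j\to\infty$ such that $D_j=\sum_k|d_{N_j}(k)|\ge1$ increases strictly to infinity. There is $\phi\in\mathcal K_\infty$ with
$$\phi(1/D_j)\sum_kw_{N_j}(k)\le\tfrac14\quad\text{for all }j.$$
Taking $r=1/D_j$ in (6) gives $G_{N_j}\ge\frac12$, a contradiction.

So (W2) holds, and consequently $w_N(k)\le B$. Take $\phi(r)=r^2$ and use $r=|d_N(k)|/(4B)$ in one term of (6). All terms are nonnegative, so $G_N\ge d_N(k)^2/(8B)$. This proves (W1).

Finally, apply (a) to a cycle of $p$ states with cost 1 at one state and cost 0 elsewhere. Its spectrum is $R_p$. ∎

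## IV. Discounted Cost Functionals

We now take $w_N(k)=\beta(k/N)$. Only the values of $\beta$ on $\mathbb Q\cap[0,1)$ are used, so we identify functions that agree there.

**Definition 9.** Let $\mathcal B$ be the set of continuous functions $\beta:[0,1]\to[0,\infty)$ of bounded variation with $\beta(0)=1$ and $\beta(1)=0$. For $\beta\in\mathcal B$, let $\nu_\beta$ be the atomless signed measure with $\nu_\beta([a,b])=\beta(a)-\beta(b)$. A measure $\nu$ is *Rajchman* if $\hat\nu(t)\to0$ as $|t|\to\infty$.

**Theorem 10 (Consistent discount functions).** Let $\beta:[0,1]\to[0,\infty)$ be arbitrary, with the identification above.

(a) $\beta$ is consistent on $\mathcal S_1$ if and only if $\beta\in\mathcal B$.

(b) For each $p\ge2$, $\beta$ is consistent on $\mathcal S_p$ if and only if $\beta\in\mathcal B$ and $\nu_\beta$ is Rajchman.

In both cases, the convergence is uniform on $\mathbb X$.

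The condition in (b) does not depend on $p$. It is also necessary for most individual systems, and it is needed for the limit even to exist.

**Theorem 11 (One system decides).** Let $\beta\in\mathcal B$ and fix a system in $\mathcal S_p$.

(a) $\bar V^\beta_N\to\bar V^{\rm ces}_\infty$ uniformly along a set of horizons of density one that depends only on $\beta$.

(b) If $\ell$ is constant along $\Pi^\star$, this convergence holds along all horizons.

(c) Suppose that, for some $q\ge2$, $\Omega$ contains all primitive $q$-th roots of unity. Then $\lim_N\bar V^\beta_N(\pi_j)$ exists for all $j$ if and only if $\nu_\beta$ is Rajchman.

The hypothesis of (c) holds whenever the costs along $\Pi^\star$ are not all equal and either they are rational or $p\in\{2,3,4,6\}$.

**Remark 12.** For each $p\geq2$, Lebesgue-almost every cost vector along the orbit has $\Omega=R_p$, so (c) applies to it as well. Applied to the cycle in Example 5, the two theorems show that $\beta\in\mathcal B$ is consistent on all classes $\mathcal S_p$ if and only if $\sum_{k<N}(-1)^k\beta(k/N)$ converges.

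By the Riemann–Lebesgue lemma, every absolutely continuous $\beta\in\mathcal B$ is consistent on all $\mathcal S_p$. This covers $(1-\xi)^a$ for all $a>0$, of which [1, Ass. 18] admits only $a=1$.

### A. Proof of Theorems 10 and 11

Write $\nu=\nu_\beta$. Let $\mathcal M$ be the countable family of restrictions of $\nu^+$ and $\nu^-$ to intervals $[r,1]$ with rational $r\in[0,1]$.

**Lemma 13.** Every $\beta\in\mathcal B$ satisfies (W1)–(W3). If, along $\mathcal N$,
$$\hat\sigma(Nt)\to0\quad\text{for all }\sigma\in\mathcal M\text{ and }t\in\mathbb Q\setminus\{0\},\tag{7}$$
then (W4) holds along $\mathcal N$ for every root of unity $\omega\ne1$.

*Proof.* Uniform continuity gives (W1), and bounded variation gives (W2).

For large $N$, the sum in (W3) is at most $|\nu|(\{\beta\le2\delta\})$. As $\delta\downarrow0$, this tends to $|\nu|(Z)$, where $Z$ is the closed set $\{\beta=0\}$. If $a\le b$ lie in $Z$, then $[a,b]$ and every component of $[a,b]\setminus Z$ have $\nu$-measure zero. Hence $\nu(Z\cap[a,b])=0$. The restriction of $\nu$ to $Z$ therefore vanishes on all closed intervals, so $|\nu|(Z)=0$. This proves (W3).

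Let $\omega\in R_p$ and $\sigma\in\mathcal M$. By (7), the image of $\sigma$ under $\xi\mapsto N\xi\bmod p$ converges weakly to a multiple of Lebesgue measure on $\mathbb R/p\mathbb Z$. On this circle, $s\mapsto\omega^{\lfloor s\rfloor}$ has mean zero and finitely many discontinuities. Thus
$$H_N(r):=\int_r^1\omega^{\lfloor N\xi\rfloor}d\nu(\xi)\to0$$
for all rational $r$. Since $|\nu|$ has no atoms, the $H_N$ are equicontinuous, so the convergence is uniform in $r$. Finally, $\sum_{k\ge m}d_N(k)\omega^k=H_N(m/N)$. ∎

The converse uses a result from number theory. Let $\psi(t)=t-\lfloor t\rfloor-\frac12$ for $t\notin\mathbb Z$, and $\psi(t)=0$ for $t\in\mathbb Z$. Davenport [13] proved that
$$\lim_{M\to\infty}\ \sup_{t\in\mathbb R}\Big|\sum_{m=1}^M\frac{\mu(m)}m\psi(mt)+\frac1\pi\sin2\pi t\Big|=0.\tag{8}$$
The uniformity matters here, because $\nu$ may be singular.

**Lemma 14.** Let $\beta\in\mathcal B$ and $q\ge2$. If $z_N(\omega)\to0$ for all primitive $q$-th roots of unity $\omega$, then $\nu$ is Rajchman.

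*Proof.* Let $\mathcal F$ be the linear space of bounded Borel functions $F:[0,\infty)\to\mathbb C$ with $\int F(N\xi)\,d\nu(\xi)\to0$. It is closed under uniform limits and under the dilations $F\mapsto F(m\,\cdot)$, $m\in\mathbb N$. Since $\nu$ has no atoms, it is also closed under changes on countable sets. By hypothesis, it contains $s\mapsto\omega^{\lfloor s\rfloor}$ for every primitive $q$-th root $\omega$.

Consider the $q$-periodic function
$$\Psi(s)=\sum_{m\mid q}\frac{\mu(m)}m\,\psi\Big(\frac{ms}q\Big),$$
which has mean zero. Between consecutive integers, it is affine with slope $q^{-1}\sum_{m\mid q}\mu(m)=0$. Its jump at an integer $k$ is
$$-\sum_{m\mid q,\ q\mid mk}\frac{\mu(m)}m=-\frac1q\sum_{n\mid\gcd(q,k)}n\,\mu(q/n)=-\frac1q\sum_{\omega\text{ primitive}}\omega^k,$$
by the standard formula for Ramanujan sums. A periodic step function is determined, off its jump points, by its jumps and its mean. Therefore
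$$\Psi(s)=-\frac1q\sum_{\omega\text{ primitive}}\frac{\omega^{\lfloor s\rfloor}}{1-\omega^{-1}}\qquad(s\notin\mathbb Z),$$
and $\Psi\in\mathcal F$.

Let $Q$ be the set of positive integers all of whose prime factors divide $q$. Since $\sum_{m\in Q}1/m<\infty$, the following series converge absolutely and uniformly:
$$\sum_{m\in Q}\frac{\Psi(ms)}m=\sum_{n\in Q}\frac{\psi(ns/q)}n\sum_{m\mid\gcd(n,q)}\mu(m)=\psi(s/q).$$
Hence $\psi(\cdot/q)\in\mathcal F$. By (8), also $\sin(2\pi\,\cdot/q)\in\mathcal F$. Lemma 21 in the Appendix now shows that $\nu$ is Rajchman. ∎

*Proof of Theorem 10.* Let $\beta\in\mathcal B$. If $p=1$, then $\Omega$ is empty, and Lemmas 6 and 13 give uniform convergence. If $\nu$ is Rajchman, Lemma 21 with $q=2$ gives (7) with $\mathcal N=\mathbb N$. The same two lemmas then apply for every $p$.

Conversely, let $\beta$ be consistent on $\mathcal S_p$, and set $\beta(1)=0$. Lemma 8 gives (W1) and (W2), and in particular $\beta(0)=1$. Every finite set of rationals lies in one grid $\{k/N\}$. So $\beta$ has variation at most $B$ on $\mathbb Q\cap[0,1]$, and its one-sided limits along the rationals exist everywhere.

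At an irrational $\xi$, these limits differ by $\lim_Nd_N(\lfloor N\xi\rfloor)=0$. At a rational $\xi$, apply (W1) along horizons with $N\xi\in\mathbb Z$ to see that they equal $\beta(\xi)$. Thus $\beta$ extends from the rationals to an element of $\mathcal B$. If $p\ge2$, Lemmas 8 and 14 with $q=p$ show that $\nu$ is Rajchman. ∎

*Proof of Theorem 11.* (a) We use Wiener's argument. For $\sigma\in\mathcal M$ and $t\ne0$, dominated convergence gives
$$\frac1M\sum_{N=1}^M|\hat\sigma(Nt)|^2\to(\sigma\otimes\sigma)\big(\{(\xi,\xi'):t(\xi-\xi')\in\mathbb Z\}\big)=0.$$
Enumerate the pairs in (7) as $(\sigma_i,t_i)$. The bounded nonnegative sequence $\sum_i2^{-i}|\hat\sigma_i(Nt_i)|^2$ has Cesàro limit zero, so it tends to zero along a set of density one. Lemmas 6 and 13 apply along this set.

(b) Here $\Omega$ is empty, so Lemmas 6 and 13 apply without (7).

(c) If the limits exist, they equal $\bar V^{\rm ces}_\infty(\pi_j)$ by (a). Lemmas 8(a) and 14 then show that $\nu$ is Rajchman. The converse is part of Theorem 10.

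For the last claim, non-constant costs imply that $\Omega$ contains a primitive $q$-th root for some divisor $q\ge2$ of $p$. A polynomial with rational coefficients vanishes either at all primitive $q$-th roots or at none, because cyclotomic polynomials are irreducible. This settles rational costs. If $p\in\{2,3,4,6\}$, any two primitive $q$-th roots are equal or complex conjugate, and $\Omega$ is closed under conjugation. ∎

## V. Value Iteration with General Factors

For factors $\alpha_N>0$, $N\ge2$, consider $V_1(x)=\min_{u\in\mathbb U^1(x)}\bar\ell(x,u)$ and
$$V_N(x)=\min_{u\in\mathbb U^1(x)}\big\{\bar\ell(x,u)+\alpha_NV_{N-1}(f(x,u))\big\}.\tag{9}$$
Define
$$P_0=0,\qquad P_1=1,\qquad P_N=(\alpha_2\cdots\alpha_N)^{-1},\qquad a_n=P_n-P_{n-1}.$$
The CVI is the case $a_n\equiv1$. Multiplying (9) by $P_N$ and using induction shows that $V_N=\bar V^w_N$, where, for $k<N$,
$$w_N(k)=\frac{P_{N-k}}{P_N},\qquad d_N(k)=\frac{a_{N-k}}{P_N}.\tag{10}$$

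**Theorem 15 (Consistent factors).** Let $p\in\mathbb N$ and $\alpha_N>0$. The iteration (9) is consistent on $\mathcal S_p$ if and only if

* (F1) $\alpha_N\to1$ and $P_N\to\infty$;
* (F2) $\sup_NP_N^{-1}\sum_{n\le N}|a_n|<\infty$;
* (F3) $P_N^{-1}\sum_{n\le N,\ n\equiv j\,(\mathrm{mod}\ p)}a_n\to1/p$ for every $j$.

The convergence is then uniform on $\mathbb X$. If all $\alpha_N\le1$, (F2) holds automatically.

*Proof.* By (10), $d_N(0)=1-\alpha_N$ and $d_N(N-1)=1/P_N$, and (F2) is (W2). Moreover,
$$z_N(\omega)=\omega^NP_N^{-1}\sum_{n\le N}a_n\omega^{-n}.$$
Since $\sum_{n\le N}a_n=P_N$, (F3) is equivalent to $z_N(\omega)\to0$ for all $\omega\in R_p$. Necessity now follows from Lemma 8.

Conversely, (F2) gives $P_n\le BP_N$ for $n\le N$. Together with $P_N\to\infty$, this shows that $b_n=o(P_n)$ implies $\max_{n\le N}|b_n|=o(P_N)$. The choice $b_n=a_n$ gives (W1), because $a_n=(1-\alpha_n)P_n$ for $n\ge2$. The choice $b_n=\sum_{m\le n}a_m\omega^{-m}$ gives (W4).

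If $k_0$ is the first index with $w_N(k_0)<\delta$, then
$$\sum_{k\ge k_0}|d_N(k)|\le B\,\frac{P_{N-k_0}}{P_N}<B\delta.$$
This proves (W3), so Lemma 6 applies. If all $\alpha_N\le1$, then $a_n\ge0$ and the expression in (F2) equals 1. ∎

**Remark 16.** For $\alpha_N\in(0,1)$ satisfying (F1), the Hordijk–Tijms condition [7] reads $P_N^{-1}\sum_{n=3}^NP_n|\alpha_n-\alpha_{n-1}|\to0$. Since
$$a_n-a_{n-1}=(\alpha_{n-1}-\alpha_n)P_n+(1-\alpha_{n-1})a_n,$$
it implies $\sum_{n=2}^N|a_n-a_{n-1}|=o(P_N)$. Summation by parts then gives (F3) for all $p$. The condition is not necessary: $a_n$ proportional to $2+\cos n$ violates it and satisfies (F1)–(F3) for all $p$.

Unlike discount functions, factors can distinguish between periods.

**Corollary 17.** Let $\mathcal P\subseteq\mathbb N$ be nonempty. There are factors $\alpha_N\in(0,1)$ that are consistent on $\mathcal S_p$ exactly for $p\in\mathcal P$ if and only if $\mathcal P$ is closed under taking divisors.

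*Proof.* Condition (F3) for $p$ implies (F3) for its divisors. Conversely, let $\mathcal P$ be closed under divisors, so that $1\in\mathcal P$. Rescaling $(a_n)$ does not change $\alpha_N=P_{N-1}/P_N$, so we may take
$$a_n=1+\sum_{m\in\mathbb N\setminus\mathcal P}2^{-m}\cos(2\pi n/m)\in[\tfrac12,\tfrac32].$$
Then $P_N/N\to1$, and (F1) and (F2) hold. For $\omega\in R_p$, the limit of $N^{-1}\sum_{n\le N}a_n\omega^{-n}$ is nonzero exactly when $\omega=e(\pm1/m)$ for some $m\notin\mathcal P$. Hence (F3) holds exactly when all divisors of $p$ lie in $\mathcal P$. ∎

## VI. Finite State Setting

In this section, a system is called *finite* if $\mathbb X\times\mathbb U$ is finite. Put
$$T_N=\sum_k|d_N(k)-d_N(k+1)|,$$
and note that $\max_k|d_N(k)|\le T_N$. For $h,g:\mathbb X\to\mathbb R$ and a feasible pair with $y=f(x,u)$, define
$$A(x,u)=\bar\ell(x,u)+h(y)-h(x),\qquad E(x,u)=g(y)-g(x)-h(y).$$
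Write $A_k$ and $E_k$ for their values at $(x_k,u_k)$. If $w_N(0)=1$, two summations by parts give
$$\Big|\bar J^w_N(x,u)-h(x)-\sum_k\big(w_N(k)A_k+d_N(k)E_k\big)\Big|\le2T_N\max|g|.\tag{11}$$

We first show that the question about factors has different answers for finite and for uncountable systems.

**Theorem 18 (Finite versus uncountable).** Let $P(t)=t(2+\sin t^{1/4})$ and $\alpha_N=P(N-1)/P(N)$. Then $\alpha_N\to1$, and (9) is consistent on the finite systems in $\mathcal S_p$ for every $p$. However, $V_N(x)\to-\infty$ at every state of the following system in $\mathcal S_1$:
$$f(x,u)=u,\qquad \ell(x,u)=x^6+u^6+u-x,\qquad \mathbb X=\mathbb U=[-1,1].$$

*Proof.* Rescale so that $P_n=P(n)$. For $t\ge1$, we have $t\le P(t)\le3t$, $P'(t)=O(t^{1/4})$ and $P''(t)=O(t^{-1/2})$. Thus $a_n/P_n\to0$, $w_N(k)\le3$ and $T_N=O(N^{-1/2})$.

Consider a finite system in $\mathcal S_p$ and put $h=-\lambda$, so that $A=\tilde\ell$. Since the orbit is minimal and $\lambda$ has mean zero on it, there is $g$ with $g(\pi_j)-g(\pi_{j+1})=\lambda(\pi_{j+1})$. Then $E$ vanishes on the orbit. Finiteness and strict dissipativity give $|E|\le C\tilde\ell$ for some $C$.

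With $n=N-k$, the $k$-th summand in (11) is at least
$$\frac{P_n-C|a_n|}{P_N}\,\tilde\ell(x_k,u_k).$$
The coefficient is nonnegative for all but finitely many $n$, and it is $O(1/N)$ for those. It tends to 1 for each fixed $k$. Hence $\liminf_NV_N\ge\tilde V_K-\lambda$ for every $K$. Inserting the input from Lemma 20 into (11) gives $\limsup_NV_N\le\tilde V_\infty-\lambda$. This proves consistency.

The scalar system is Example 7 with $p=1$ and $\phi(r)=r^6$. For large $N$ and some $c>0$,
$$\sum_{n\le N}|a_n|=\frac14\int_1^Nt^{1/4}|\cos t^{1/4}|\,dt+O(N)\ge cN^{5/4}.$$
Taking $r=N^{-1/6}$ in (6) gives $G_N\ge\frac c3N^{1/12}-6\to\infty$. ∎

Next we drop minimality. Let $\mathcal G$ be the class of finite systems that satisfy Assumption 1 and whose optimal asymptotic average cost $\ell^\star$ does not depend on the initial state.

**Theorem 19 (Without minimality).** The limit $\bar V^{\rm ces}_\infty$ exists on $\mathcal G$. A function $\beta\in\mathcal B$ is consistent on $\mathcal G$ if and only if it is non-increasing and $T_N\to0$. These conditions are already forced by two systems that satisfy Assumptions 1–3 except for minimality.

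*Proof.* We begin with sufficiency. By Blackwell's theorem [14], one feedback is optimal for the $\gamma$-discounted problem with cost $\bar\ell$ for all $\gamma<1$ close to 1. The value $W_\gamma$ is therefore rational in $\gamma$ there. It is also bounded, because all cycles have nonnegative cost and every state can reach a cycle of cost zero. Write
$$W_\gamma=h+(1-\gamma)g+O((1-\gamma)^2).$$
The Bellman inequality becomes $A+(1-\gamma)E+O((1-\gamma)^2)\ge0$, with equality along the optimal feedback. So $A\ge0$, we have $E\ge0$ wherever $A=0$, and $A=E=0$ along that feedback. By finiteness, $E\ge-CA$ for some $C>0$.

The sum in (11) vanishes for the optimal feedback. For any input, it is at least $\sum_k(w_N(k)-Cd_N(k))A_k$, since $d_N\ge0$. If a coefficient is negative, let $k_0$ be the first such index. The sum is then at least
$$-C\max A\sum_{k\ge k_0}d_N(k)=-C\,w_N(k_0)\max A\ge-C^2T_N\max A.$$
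Thus $\bar V^\beta_N\to h$. This applies to the linear discount too, so $h=\bar V^{\rm ces}_\infty$.

For necessity, consider the two systems with the following transitions and costs:
$$\text{(I)}\qquad 0\xrightarrow{\ 0\ }0,\quad 0\xrightarrow{-1}1,\quad 1\xrightarrow{\ 2\ }2,\quad 2\xrightarrow{-1}0,$$
$$\text{(II)}\qquad 0\xrightarrow{\ 0\ }0,\quad 0\xrightarrow{\ 1\ }1,\quad 1\xrightarrow{\ 0\ }1,\quad 1\xrightarrow{-1}0.$$
In each, every cycle has cost zero and the four transitions form one non-minimal orbit. So Assumption 2 holds apart from minimality, with $\tilde\ell\equiv0$. Assumption 3 holds with $\kappa=\frac12$ and $M'=3$.

In (I), a lap started at time $k$ costs $-(d_N(k)-d_N(k+1))$. For the linear discount, the value at state 0 is therefore $-1/N$, so $\bar V^{\rm ces}_\infty(0)=0$. Laps with starting times in one residue class modulo 3 can be combined freely. Hence
$$\bar V^\beta_N(0)\le-\frac13\sum_k\big(d_N(k)-d_N(k+1)\big)_+=-\frac{T_N+d_N(0)}6.\tag{12}$$
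As $d_N(0)\to0$, consistency forces $T_N\to0$.

In (II), all partial cost sums from state 0 are nonnegative, so again $\bar V^{\rm ces}_\infty(0)=0$. Suppose that $\xi<\xi'$ and $\beta(\xi)<\beta(\xi')$. Leaving state 0 at time $\lfloor N\xi\rfloor$ and returning at time $\lfloor N\xi'\rfloor$ gives $\limsup_N\bar V^\beta_N(0)\le\beta(\xi)-\beta(\xi')<0$. ∎

## VII. Example

One family of discount functions separates the classes found above. For $\theta\in(0,\frac12)$, let $\nu_\theta$ be the law of $(1-\theta)\sum_{j\ge0}\epsilon_j\theta^j$, where the $\epsilon_j$ are independent fair bits. The Cantor staircase $\beta_\theta(\xi)=\nu_\theta([\xi,1])$ is non-increasing and belongs to $\mathcal B$. So it is always consistent on $\mathcal S_1$.

By the theorem of Erdős and Salem [15], $\nu_\theta$ is Rajchman if and only if $1/\theta$ is not a Pisot number. A Pisot number is an algebraic integer greater than 1 whose other conjugates lie in the open unit disk. Theorem 10 therefore shows, for every $p\ge2$, that
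$$\beta_\theta\text{ is consistent on }\mathcal S_p\iff1/\theta\text{ is not a Pisot number}.$$
For $\theta=\frac13$, the divergence in Example 5 thus occurs for every system covered by Theorem 11(c). For $\theta=\frac25$, the discount works for every system covered by the convergence theorem of [1], although its derivative vanishes almost everywhere.

The discount $\beta_{2/5}$ nevertheless fails for system (I). Given $N\ge4$, choose $n\ge0$ with $4\le N\theta^n<10$. The measure is carried by $2^n$ intervals of length $\theta^n$ and mass $2^{-n}$. The gaps between them have length at least $\theta^n/2\ge2/N$.

Each interval puts its mass into at most 11 cells $[\frac kN,\frac{k+1}N]$, so one of these has $d_N(k)\ge2^{-n}/11$. Each gap contains a cell with $d_N(k)=0$, and $d_N(N)=0$. The descents of $d_N$ therefore add up to at least $\frac1{11}$. By (12),
$$\bar V^{\beta_{2/5}}_N(0)\le-\tfrac1{33}\quad\text{for all }N\ge4,\qquad\text{whereas}\qquad\bar V^{\rm ces}_\infty(0)=0.$$

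## VIII. Conclusion

Under the assumptions of [1], we characterized the nonnegative discount functions and the positive factors that reproduce the Cesàro value function. For discount functions, all periods $p\ge2$ impose the same condition, and within $\mathcal B$ a cycle of two states detects it. For factors, divisibility is the only relation between periods.

Two questions remain. We do not know whether Theorem 11(c) extends to every non-constant cost along the orbit. The remaining cases have an irrational cost and lie in a null set of cost vectors. Also, our results concern value functions only, and we have not determined which discounts give closed-loop stability in EMPC.

## Appendix

Both lemmas are variants of standard facts; see [1] for the first and [16] for the second.

**Lemma 20.** For a system in $\mathcal S_p$, the functions $\tilde V_K$ increase to a bounded limit $\tilde V_\infty$. For each $\varepsilon>0$, there is $K$ such that every $x$ admits a feasible trajectory that follows $\Pi^\star$ from time $K$ on and satisfies
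$$\tilde V_\infty(x)\le\sum_{k<K}\tilde\ell(x_k,u_k)\le\tilde V_K(x)+\varepsilon.$$

*Proof.* Monotonicity follows from $\tilde\ell\ge0$. The orbit can be reached in at most $M'+M''$ steps, so $\tilde V_K\le C:=(M'+M'')\max\tilde\ell$, with the maximum over feasible pairs.

An optimal trajectory for $\tilde V_L(x)$ has an index $k<L$ with $\|(x_k,u_k)\|_{\Pi^\star}\le r_L:=\alpha_{\tilde\ell}^{-1}(C/L)$. For large $L$, Assumption 3 steers $x_k$ onto the orbit in $M'$ steps, within distance $\rho(r_L)$. Since $\tilde\ell$ is continuous and vanishes on the orbit, this costs at most $\varepsilon$ once $L$ is large enough, independently of $x$.

Follow the orbit afterwards and set $K=L+M'$. The total rotated cost is at most $\tilde V_L(x)+\varepsilon\le\tilde V_K(x)+\varepsilon$. It also bounds $\tilde V_{K'}(x)$ from above for every $K'$. ∎

**Lemma 21.** Let $\nu$ be a finite atomless signed measure on $[0,1]$, and let $q\ge2$ be an integer. If $\int\sin(2\pi N\xi/q)\,d\nu(\xi)\to0$, then $g\nu$ is Rajchman for every bounded Borel function $g$.

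*Proof.* Let $\sigma$ be $\nu$ minus its reflection about 0. It is carried by $(-1,1)$, which embeds in $\mathbb R/q\mathbb Z$. For integers $n$,
$$\hat\sigma(n/q)=2i\int\sin(2\pi n\xi/q)\,d\nu(\xi)\to0\qquad(|n|\to\infty).$$
The functionals $h\mapsto\int h(\xi)e(n\xi/q)\,d\sigma(\xi)$ have norm at most 1 on $L^1(|\sigma|)$. They tend to zero on the $q$-periodic trigonometric polynomials, which are dense. Hence they tend to zero uniformly on compact subsets of $L^1(|\sigma|)$.

Apply this to the compact family $h_s(\xi)=\mathbf 1_{(0,1)}(\xi)g(\xi)e(s\xi)$, $s\in[0,1]$. It gives $\widehat{g\nu}(n/q+s)\to0$ uniformly in $s$, as required. ∎
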